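# Differentially Private Top-$k$ Selection over a Blackbox Solver: $\log\log d$ Filtered Calls Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a differentially private selection algorithm must call an existing, non-private top-$\bar k$ solver. Durfee and Rogers use one call, and they return $\bot$ when the histogram has no gap. We allow several calls, each restricted to an arbitrary subset of a domain of size $d$. For fixed $\varepsilon$, and for small constant $\delta$ and failure probability, every $(\varepsilon,\delta)$-differentially private algorithm needs $\log_2\frac{\ln d}{\ln(2\bar k)}-O(1)$ calls in the worst case. This holds even if it only has to name one element that occurs in the data, and even if the top counts are arbitrarily large. Once $\bar k$ exceeds a constant, the bound is tight up to the additive term for $\delta>0$, and we obtain the tradeoff between calls and rounds. We also give a pure differentially private algorithm that always returns $k$ elements and meets the error guarantee of the peeling exponential mechanism up to a constant factor. For $\bar k\ge k^2$, its expected number of calls has a leading constant arbitrarily close to the optimum. By contrast, simulating the exponential mechanism itself with $\varepsilon\le1$ takes $\Omega(\ln d/\ln(\bar k\ln d))$ calls.

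## 1 Introduction

Analytics systems are good at finding the most frequent elements of a large dataset, such as the articles read by the most users. Rebuilding such a system to add noise to every count is expensive. It is therefore attractive to provide differential privacy in a separate layer that only sends ordinary queries to the system.

Durfee and Rogers [7] designed such a layer. It makes a single request for the largest counts, adds Gumbel noise, and releases the elements that beat a noisy threshold. Their pay-what-you-get composition charges the analyst for the length of the answer. The answer can be empty, however. If the visible counts are nearly equal, the layer returns only $\bot$, however large those counts are. They observe that a single top-$\bar k$ list leaves no alternative, because one user could replace the whole list.

We ask how many further calls it takes to remove this limitation. Each call may carry a *filter* on the elements, as in "the top articles among those whose hashed identifier is below $2^{-20}$." A filter changes neither the data nor the solver. Without privacy one call is enough, so one might hope that a constant number suffices with privacy.

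We show that no constant suffices. In the regime described in the abstract, the list length needed with $q$ calls is $\bar k=d^{\Theta(2^{-q})}$, up to constant factors. The reason is that privacy forces the layer to search. On our hard histograms an element can be released safely only if it has the *smallest* positive count, while the solver reports the largest counts.

We then show that about $\log_2\ln d$ calls also suffice to remove $\bot$ altogether, with $\delta=0$ and error $O(\ln(d)/\varepsilon)$. Our algorithms assume that the identifier space $[d]$ is known, and we count solver calls rather than running time. The lower bound also applies to layers that do not know the domain.

### 1.1 Related Work

The closest work on access costs is by Wu, Ohrimenko and Wirth [17]. They show that $O(\sqrt{dk})$ expected sorted and random accesses suffice for private top-$k$ selection, and they give a matching lower bound. A filtered call can implement either kind of access, so our solver is stronger. To our knowledge, no lower bound for it was known.

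The large margin mechanism [4] reads down the sorted histogram until it finds a gap, which may mean reading everything. Dick, Joseph and Raman [5] treat unknown domains with access to individual records. Other interfaces that have been studied include optimizers run on perturbed inputs [13], inner product search [9], and federated APIs [1]. The lower bounds of [2, 15] concern error under unrestricted access. Our privacy argument is a simple tracing attack in their spirit.

Several of our tools come from outside privacy. Estimating the size of a hidden set by binary search over sampling rates, and lower bounds for that task, go back to Stockmeyer [16]; see also Ron and Tsur [14]. Ermon et al. [8] estimate partition functions by optimizing over random subsets at about $\log d$ rates. Examining only the elements whose Gumbel noise could matter is an idea from [11, 12].

We also use Riesz's rising sun argument, and repetition of a private trial until it accepts, as in Liu and Talwar [10]. Range-boundedness is due to [7], and the sharper composition bounds of [3, 6] apply to our main algorithm unchanged.

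## 2 Preliminaries

A histogram is a vector $\mathbf h\in\mathbb N^d$, where $d\ge2$. Its sorted counts are $h_{(1)}\ge\dots\ge h_{(d)}$. Adding a user adds a vector in $\{0,1\}^d$, and two histograms related in this way are *neighbors*. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(\mathbf h)\in O]\le e^\varepsilon\Pr[\mathcal M(\mathbf h')\in O]+\delta$$
for all neighbors $\mathbf h,\mathbf h'$ and all outcome sets $O$. We omit $\delta$ when it is zero.

**Definition 2.1 (Solver and layer).** For $S\subseteq[d]$, the call $\mathtt{Top}(S)$ orders $S$ by decreasing count, with ties going to the smaller index. It returns the first $\min\{\bar k,|S|\}$ elements and their counts. A *layer* is a randomized algorithm that accesses $\mathbf h$ only through such calls. A *round* is a batch of calls chosen before any of them is answered.

Only the final output of a layer must be private. The calls and their number are not released.

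**Definition 2.2 (Error).** A list $(i_1,\dots,i_k)$ of distinct elements has *error at most $\alpha$* if $h_{i_j}\ge h_i-\alpha$ for every $j$ and every $i\notin\{i_1,\dots,i_{j-1}\}$.

This implies the accuracy condition $h_{i_j}\ge h_{(k)}-\alpha$ used in [7]. Our lower bound needs much less.

**Definition 2.3 (Useful).** A layer that outputs one element or $\bot$ is *$(\alpha,\beta)$-useful* if, whenever at least $\bar k$ counts exceed $\alpha$, it outputs an element of positive count with probability at least $1-\beta$.

If $k\le\bar k$ and a layer returns $k$ elements with error at most $\alpha$ with probability $1-\beta$, then keeping its first output gives an $(\alpha,\beta)$-useful layer.

## 3 Main Results

We begin with the lower bound, which does not depend on $\alpha$.

**Theorem 1.** *Let $\alpha\ge0$ and $\gamma\in(0,1)$, and set*
$$A=\max\{2\bar k,\,2e^\varepsilon/\gamma\},\qquad D=\lfloor\log_Ad\rfloor,\qquad p=1-\beta-2\delta-\gamma .$$
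*Suppose $D\ge1$ and $p>0$. Every $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-useful layer satisfies the following.*

1. *If it always uses at most $r$ rounds of at most $b$ calls each, then $(b+1)^r\ge pD/8$.*
2. *On some histogram, its expected number of calls is at least $p\log_2D-5$.*

*If privacy is required only for neighbors that differ in a single count, the same conclusions hold with $p=1-\beta-d\delta-\gamma$.*

#### Removing $\bot$

**Theorem 2.** *For every $\gamma>0$ there is a constant $C$ with the following property. Let $k\le\min\{\bar k,d\}$, $\varepsilon>0$, and $m=\max\{2,\bar k/(k\ln(ek))\}$. There is a layer that always returns $k$ distinct elements, such that:*

1. *It is $(k+2)\varepsilon$-DP. For every $\delta'\in(0,1)$ it is also $(\varepsilon',\delta')$-DP, where*
$$\varepsilon'=\tfrac12(k+2)\varepsilon^2+\varepsilon\sqrt{\tfrac12(k+2)\ln(1/\delta')}.$$
2. *For every $\beta\in(0,1)$, its error is at most $C\ln(d/\beta)/\varepsilon$ with probability at least $1-\beta$.*
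3. *On every histogram, its expected number of calls is at most*
$$(1+\gamma)\log_2(1+\log_md)+C\left(1+k\ln(ek)/\bar k\right).$$

If $\bar k\ge k^2$, which includes $k=1$, then $\ln m=\Theta(\ln(2\bar k))$ and the last term is $O(C)$. For a bounded overall privacy parameter, Theorem 1 with small $\beta,\delta,\gamma$ then shows that the leading constant cannot be reduced below $1$.

#### Extensions

With $\delta>0$ and a somewhat larger error, the first part of Theorem 1 is tight for every number of rounds.

**Theorem 3.** *Let $\beta,\delta\in(0,1)$, $\bar k\ge(10/\beta)^3$, $D=\lceil3\log_{\bar k}d\rceil$, and $w=1+\ln(5\bar k/(\beta\delta))/\varepsilon$. If $(b+1)^r\ge D+1$, there is a $(2\varepsilon,\delta)$-DP layer that returns one element with error at most $6Dw/\beta$ with probability at least $1-\beta$. It always uses at most $r$ rounds of $b$ calls, plus one more call in the first round.*

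The mechanism in Theorem 2 has to differ from the exponential mechanism.

**Theorem 4.** *Let $0<\varepsilon\le1$. Suppose that on every histogram, the output of a layer is within total variation distance $1/4$ of the distribution proportional to $e^{\varepsilon h_i}$. Then on some histogram its expected number of calls is $\Omega\big(\ln d/\ln(2\bar k\log_2d)\big)-O(1)$.*

### 3.1 Accuracy Comparisons

The guarantee in [7] for returning all $k$ elements requires a gap $h_{(k)}-h_{(\bar k+1)}$ of about $\ln(\bar k/\delta)/\varepsilon$. When that gap is present their algorithm is preferable, since it uses one call and its error depends on $\ln\bar k$ instead of $\ln d$.

Theorem 2 needs no gap. Its error bound has the same order as that of peeling the exponential mechanism over all $d$ counts, and its privacy cost is that of two additional outputs. The constant $C$ in our proof is large, and we have not optimized it.

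### 3.2 Our Techniques

The proof of Theorem 1 has three steps.

1. We arrange the elements in a staircase. Each level is about $A$ times larger than the previous one and has a count smaller by one. After a random level $T$, the counts drop to zero.
2. Removing one user can hide a level inside the next. A private layer can therefore rarely output an element from a level before $T$, so a useful layer has to find $T$ (Lemma 5.1).
3. A call sees only a constant number of new levels on average, whatever its filter. It then acts like a single comparison with $T$ (Lemmas 5.2 and 5.3).

For Theorem 2, we privately choose a subset of the domain on which the exponential mechanism is cheap to run.

1. Below a random threshold $\tau$, the number of elements usually grows slowly at every scale. A random filter that keeps about $k$ elements above $\tau$ therefore has few competitive elements (Lemma 6.2).
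2. Binary search finds the rate of this filter, and the comparisons need no noise (Lemma 6.1).
3. A private test rejects filters that would be expensive, and we sample exactly from the accepted one (Lemmas 6.3 and 6.4).

## 4 Existing DP Algorithms

A mechanism is *$\varepsilon$-range-bounded* if, for each pair of neighbors, the log-ratios of its output probabilities lie in an interval of length $\varepsilon$. The exponential mechanism with scores $q_i$ chooses $i$ with probability proportional to $e^{\varepsilon q_i}$. Among $n$ options, it picks a score more than $t$ below the best with probability at most $ne^{-\varepsilon t}$.

We use the following results of Durfee and Rogers.

**Lemma 4.1 ([7], Lemmas 4.2–4.4 and Theorem 1).**

1. *Let $E_i$ be independent exponential variables of mean $1$. Sorting by increasing* key *$E_ie^{-\varepsilon q_i}$, which is the same as adding Gumbel noise, has the distribution of repeatedly running the exponential mechanism and removing its choice.*
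2. *If adding a user raises every score by an amount in $[0,1]$, the exponential mechanism is $\varepsilon$-range-bounded.*
3. *An adaptive composition of $n$ mechanisms that are each $\varepsilon$-range-bounded is $n\varepsilon$-DP, and is $\big(n\varepsilon^2/2+\varepsilon\sqrt{n\ln(1/\delta')/2},\,\delta'\big)$-DP.*
4. *The exponential mechanism over the $j$ largest counts and an option $\bot$ of score $h_{(j+1)}+1+\ln(j/\delta)/\varepsilon$ is $(\varepsilon,\delta)$-DP.*

We also use that adding a user raises the $j$-th largest count in any fixed set by $0$ or $1$.

## 5 Lower Bound on the Number of Calls

In this section $A\ge2\bar k$ and $D=\lfloor\log_Ad\rfloor\ge1$. Give each element $i$ an independent *level* $\lambda_i\in[D]$, with $\Pr[\lambda_i=t]$ proportional to $A^t$. Set $\lambda_\bot=\infty$. Since $\sum_{t\le D}A^t\le2d$, level $t$ has expected size at least $A^t/2$.

By Chebyshev's inequality, a sum $N$ of independent Bernoulli variables with mean $\mu>0$ satisfies
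$$\Pr[N\le\mu/2]\le4/\mu.\tag{1}$$

Let $T$ be uniform on $[D]$ and independent of the levels. The hard histogram is
$$h^T_i=\begin{cases}\lfloor\alpha\rfloor+1+D-\lambda_i&\text{if }\lambda_i\le T,\\0&\text{otherwise.}\end{cases}$$
We write $o$ for the output of the layer $\mathcal M$ on $\mathbf h^T$.

### 5.1 Privacy Forces the Last Level

**Lemma 5.1.** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then $\Pr[\lambda_o<T]\le2e^\varepsilon/A+2\delta$. If it is private only for changes in a single count, then $\Pr[\lambda_o<T]\le e^\varepsilon/A+d\delta$.*

*Proof.* Fix $T$. For $j\in\{0,1\}$, consider the user
$$V_j=\{i:\lambda_i<T,\ \lambda_i\equiv j\bmod2\}$$
and the neighbor $\mathbf h'=\mathbf h^T-\mathbf 1_{V_j}$. In $\mathbf h'$, each level $t<T$ of parity $j$ has the same count as level $t+1$. Given $\mathbf h'$, any element therefore belongs to $V_j$ with probability either $0$ or $A^t/(A^t+A^{t+1})<1/A$.

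The output $\mathcal M(\mathbf h')$ is independent of the levels given $\mathbf h'$, so $\Pr[\mathcal M(\mathbf h')\in V_j]\le1/A$. Applying privacy for each assignment of levels and averaging gives $\Pr[o\in V_j]\le e^\varepsilon/A+\delta$. Summing over $j$ proves the first claim.

For the second claim, fix $i$ and $t<T$. Changing $\lambda_i$ from $t$ to $t+1$ changes one count by one, and multiplies the probability of the assignment by $A$. Hence
$$\Pr[o=i,\lambda_i=t]\le\frac{e^\varepsilon}{A}\Pr[o=i,\lambda_i=t+1]+\delta\Pr[\lambda_i=t].$$
Now sum over $i$ and $t<T$. ∎

### 5.2 Properties of Filtered Calls

We track what calls can reveal through a process that does not involve $T$. At the start, no element is *exposed*. For a call on $S$, let $S'$ be the set of unexposed elements of $S$. We expose the first $\min\{\bar k,|S'|\}$ elements of $S'$ in the lexicographic order of $(\lambda_i,i)$, together with their levels.

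Let $N_t=|\{i\in S':\lambda_i\le t\}|$. For this call, we say that $t$ is *low* if $N_t=0$, *high* if $N_t\ge\bar k$, and *critical* otherwise. The exposed data determine which case holds for each $t$.

**Lemma 5.2.** *If every filter is a function of the previously exposed data, then each call has at most $7$ critical values in expectation.*

*Proof.* Condition on the previously exposed data. This fixes the levels of the exposed elements. For each unexposed $i$ it imposes only a constraint of the form $\lambda_i\ge\ell_i$, since $i$ must come after the elements exposed by earlier calls containing it.

The unexposed levels thus remain independent, with $\Pr[\lambda_i=t]$ proportional to $A^t$ on $\ell_i\le t\le D$. It follows that $\mu_t=\mathbb E N_t$ satisfies $\mu_{t+1}\ge A\mu_t$ for $t<D$. We split the values of $t$ into three groups.

- If $\mu_t\le1$, then $t$ is critical with probability at most $\mu_t$. These terms sum to at most $2$.
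- If $\mu_t\ge2\bar k$, the probability is at most $4/\mu_t$ by (1). These terms sum to at most $4$.
- At most one $t$ has $1<\mu_t<2\bar k$, because $A\ge2\bar k$. ∎

**Lemma 5.3.** *For any layer that makes at most $b$ calls per round,*
$$\Pr[\lambda_o=T\text{ and the layer halts within }r\text{ rounds}]\le\frac{8(b+1)^r-7}{D}.$$

*Proof.* Fix the coins of the layer. Given the levels, we build a tree whose nodes are strings over $\{0,\dots,b\}$ of length at most $r$. The exposure process runs separately along each path. Each node carries a set $I\subseteq[D]$, equal to $[D]$ at the root. We maintain two invariants.

- For all $T\in I$, the executions on $\mathbf h^T$ agree so far, and so do the counts of the exposed elements.
- The set $I$, this execution, and these counts are determined by the string and the exposed data.

Consider a node of depth less than $r$ where $I$ is nonempty and the layer has not halted. Run the exposure process on the calls of the next round, one after another. Discard the values in $I$ that are critical for one of these calls. Send each remaining value to child $j$ if it is high for exactly $j$ of the calls. Being high is monotone in $T$, so values sent to the same child are high for the same calls and low for the others.

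We check the invariants one call at a time. If $T$ is low, all of $S'$ has count zero, so every count in $S$ is determined. If $T$ is high, the $\bar k$ newly exposed elements have positive counts determined by their levels. They precede every unexposed element of $S$ in the solver's order, so the answer consists of exposed elements. In both cases the answer and the new counts are the same throughout the child.

There are at most $b\sum_{j<r}(b+1)^j=(b+1)^r-1$ positions for calls in the tree. Lemma 5.2 applies along each fixed string, so at most $7((b+1)^r-1)$ values are discarded in expectation. The layer halts at no more than $(b+1)^r$ nodes. Each such node has a single output, whose level equals at most one value of $T$. Since $T$ is uniform and independent of the tree, adding the two bounds proves the lemma. ∎

*Proof of Theorem 1.* For $t\ge2$, level $t$ has expected size at least $A^t/2\ge2\bar k$. By (1), the probability that $\mathbf h^T$ has fewer than $\bar k$ positive counts is at most
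$$\frac1D\Big(1+\sum_{t\ge2}8A^{-t}\Big)\le\frac5D.$$
All positive counts exceed $\alpha$, so usefulness gives $\Pr[\lambda_o\le T]\ge1-\beta-5/D$. By Lemma 5.1, under either notion of neighbors,
$$\Pr[\lambda_o=T]\ge p-5/D.$$
Comparing this with Lemma 5.3 proves the first claim.

For the second, let $Q$ be the number of calls and treat each call as a round. Lemma 5.3 with $b=1$ gives $\Pr[Q>q]\ge p-2^{q+3}/D$. Let $J=\lfloor\log_2D\rfloor-3$. The claim is trivial if $J\le0$. Otherwise, summing over $0\le q<J$ gives
$$\mathbb EQ\ge pJ-1\ge p\log_2D-5.$$
Some histogram in the support attains at least this expectation. ∎

## 6 Filtered Domain Algorithm

From here on $A\ge2$ is a parameter of the algorithm, and $D=\lceil\log_Ad\rceil$. We work in a set $X\subseteq[d]$ with $|X|\ge k$, where $k\le\bar k$. Let $\theta(S)$ be the $k$-th largest count in $S$, or $-\infty$ if $|S|<k$. One call determines $\theta(S)$.

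### 6.1 Properties of Random Filters

> **Algorithm 1: $\mathtt{Filter}$**
>
> **Input:** Set $X$; size $k$; ratio $A$; width $\omega>0$; probability $\rho>0$.
> **Output:** A subset $R\subseteq X$.
>
> 1. Draw independent uniform $u_i\in(0,1)$. Let $S_z=\{i\in X:u_i\le A^{-z}\}$ for $z=0,\dots,D$.
> 2. With probability $\rho$, return $S_z$ for a uniformly random $z$.
> 3. Otherwise, draw $\tau$ uniformly from $[\theta(X)-\omega,\theta(X)]$.
> 4. Find the largest $z$ with $\theta(S_z)\ge\tau$ by binary search, and return $S_z$.

The algorithm makes at most $1+\lceil\log_2(D+1)\rceil$ calls.

**Lemma 6.1.** *$\mathtt{Filter}$ is $\frac{D+1}{\rho\omega}$-DP.*

*Proof.* Fix the $u_i$. Let $g_z=\max\{\theta(S_z),\theta(X)-\omega\}$ for $z\le D$, and let $g_{D+1}=\theta(X)-\omega$. Index $z$ is chosen with probability
$$(1-\rho)\frac{g_z-g_{z+1}}{\omega}+\frac{\rho}{D+1}.$$
Adding a user raises each $g_z$ by an amount in $[0,1]$, so this probability changes by at most $1/\omega$. It is always at least $\rho/(D+1)$, so it changes by a factor of at most $1+(D+1)/(\rho\omega)$. ∎

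For $x\ge0$, write $n_R(x)=|\{i\in R:h_i\ge\theta(R)-x\}|$.

**Lemma 6.2.** *For every $c>0$ there is an event $G$ of probability at least $1-\rho-\frac{\ln d}{c\omega}$ on which $\theta(R)\ge\theta(X)-\omega$, and such that*
$$\mathbb E[n_R(x)\mid G]\le2Ak\,e^{cx}\qquad\text{for all }x\ge0.$$

*Proof.* Let $N(v)=|\{i\in X:h_i\ge v\}|$. Call $\tau$ *good* if $N(\tau-x)\le e^{cx}N(\tau)$ for all $x\ge0$. Let $G$ be the event that step 3 is reached and draws a good $\tau$.

We first bound the measure of the bad thresholds. For $t\ge0$ put $\varphi(t)=\ln N(\theta(X)-t)$. This is a nondecreasing, right-continuous step function with values in $[0,\ln d]$. Let $t_j$ range over $0$ and its finitely many jump points, and define
$$\psi(t)=\max_j\big(\varphi(t_j)-c\max\{t_j-t,0\}\big)=\sup_{x\ge0}\big(\varphi(t+x)-cx\big).$$
The function $\psi$ is nondecreasing and piecewise linear, with values in $[0,\ln d]$. If $\theta(X)-t$ is bad, then $\psi(t)>\varphi(t)$. The maximum is then attained at some $t_j>t$, so $\psi$ has right derivative $c$ at $t$. The bad thresholds therefore have measure at most $\ln(d)/c$, which gives the bound on $\Pr[G]$.

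Now fix a good $\tau$ and write $N=N(\tau)\ge k$. Let $u^*$ be the $k$-th smallest $u_j$ among elements of count at least $\tau$. By maximality of $z$, we have $A^{-z}\le\max\{Au^*,1/d\}$.

For $i\in X$, define $u^*_i$ in the same way with $i$ omitted, and set it to $1$ if only $k-1$ elements remain. Then $u^*\le u_i^*$, the variable $u_i^*$ is independent of $u_i$, and $\mathbb Eu^*_i\le k/N$. Consequently
$$\Pr[i\in R]\le Ak/N+1/d\le2Ak/N.$$
Since $\theta(R)\ge\tau$, only the $N(\tau-x)\le e^{cx}N$ elements of count at least $\tau-x$ can contribute to $n_R(x)$. ∎

### 6.2 Testing a Filter

Outside $G$, selecting from $R$ could be very expensive. We add a test whose acceptance probability offsets that expense. Fix an integer $B\ge16$ and set
$$\eta=\frac{\varepsilon}{2B},\qquad\omega=\frac{8B^3\ln d}{\varepsilon},\qquad\rho=\frac1B,\qquad a_\ell=A^{B^\ell},\qquad L=\lceil\log_BD\rceil.$$
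Then $a_0=A$, $a_{\ell+1}=a_\ell^B$, and $a_L\ge d$.

> **Algorithm 2: $\mathtt{TestedFilter}$**
>
> **Input:** Set $X$; size $k$; the parameters above.
> **Output:** A subset $R\subseteq X$ with $|R|\ge k$.
>
> Repeat the following trial with fresh randomness until it accepts.
>
> 1. Draw $R$ from $\mathtt{Filter}$. Reject if $|R|<k$.
> 2. For $\ell=1,\dots,L$, form $R_\ell$ by keeping each element of $R$ independently with probability $1/(ka_\ell)$. Let $M_\ell$ be its largest count, or $-\infty$ if it is empty.
> 3. Accept $R$ with probability
> $$\min\Big\{1,\ e^{\eta(\theta(R)-\theta(X)+\omega)},\ \min_{1\le\ell\le L}e^{\eta(\theta(R)-M_\ell)}/a_{\ell+1}^2\Big\}.$$

A trial makes at most $\lceil\log_2(D+1)\rceil+L+2$ calls. The cost of selecting from $R$ will be controlled by
$$Z(R)=\sum_{i\in R}\min\{1,e^{-2\eta(\theta(R)-h_i)}\}=\int_0^\infty2\eta e^{-2\eta x}\,n_R(x)\,dx.\tag{2}$$

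**Lemma 6.3.** *Each trial accepts with probability at least $1-3/B$, and $\mathtt{TestedFilter}$ is $\varepsilon$-range-bounded. Its output satisfies, for all $t\ge0$,*
$$\Pr[\theta(R)<\theta(X)-\omega-t]\le2e^{-\eta t}\qquad\text{and}\qquad\mathbb EZ(R)\le3kA^{2B}.$$

*Proof.* **Acceptance.** Apply Lemma 6.2 with $c=\eta/(4B)$, so that $\Pr[G]\ge1-2/B$. On $G$ we have $|R|\ge k$, and the second term in step 3 is at least $1$.

The term for $\ell$ is below $1$ only if $R_\ell$ contains an element counted by $n_R(x_\ell)$, where $x_\ell=2B\ln(a_\ell)/\eta$. Since $e^{cx_\ell}=\sqrt{a_\ell}$, this has probability at most $2A/\sqrt{a_\ell}$ given $G$. The sum over $\ell\ge1$ is at most $4A^{1-B/2}\le1/B$.

**Privacy.** Since $D+1\le5\ln d$, Lemma 6.1 shows that $\mathtt{Filter}$ is $\eta$-DP. For fixed $R,R_1,\dots,R_L$, each finite exponent in step 3 changes by at most $\eta$ between neighbors. The probability that a trial draws and accepts a given $R$ thus changes by a factor in $[e^{-2\eta},e^{2\eta}]$.

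Repeating until acceptance divides all these probabilities by a common normalizer. The log-ratios therefore lie in an interval of length $4\eta\le\varepsilon$.

**Tail bound.** A set with $\theta(R)<\theta(X)-\omega-t$ is accepted with probability at most $e^{-\eta t}$, and the normalizer is at least $1/2$.

**Cost.** Let $\pi(R)$ be the acceptance probability given $R$. We claim that, whenever $|R|\ge k$,
$$\pi(R)\,n_R(x)\le ka_1^2e^{\eta x}\qquad\text{for all }x\ge0.\tag{3}$$
Write $y=n_R(x)/k$. The claim is immediate if $y<a_1^2$. Otherwise choose $\ell\ge1$ with $a_\ell^2\le y<a_{\ell+1}^2$. We have $\ell\le L$ because $y\le d$.

The set $R_\ell$ misses all the elements counted by $n_R(x)$ with probability at most $e^{-y/a_\ell}\le e^{-\sqrt y}\le1/y$. If it contains one, then $M_\ell\ge\theta(R)-x$, and the trial accepts with probability at most $e^{\eta x}/y$. Hence $\pi(R)\le2e^{\eta x}/y$, which proves (3).

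Substituting (3) into (2) gives $\pi(R)Z(R)\le2kA^{2B}$. Averaging over $R$ and dividing by the normalizer, which is at least $13/16$, completes the proof. ∎

### 6.3 Peeling Exponential Mechanism on a Filter

**Lemma 6.4.** *For any $R$ with $|R|\ge k$, we can sample $k$ steps of the peeling exponential mechanism on $R$ exactly, with an expected number of calls at most*
$$L+3+A\ln(ek)\,Z(R)/\bar k.$$

*Proof.* By Lemma 4.1, it suffices to draw exponential variables $E_i$ and find the $k$ smallest keys $E_ie^{-\varepsilon h_i}$. One call gives $\theta=\theta(R)$ and the set $K$ of the first $k$ elements of $R$. Let $\kappa=\max_{i\in K}E_i$. Every key in $K$ is at most $\kappa e^{-\varepsilon\theta}$.

Put $i\in R\setminus K$ in bucket $\ell$ if $\ell\ge1$ is the least index with $E_i>1/a_\ell$. In each nonempty bucket, list all elements with
$$h_i\ge\theta-\ln(\kappa a_\ell)/\varepsilon.\tag{4}$$
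An unlisted element has key greater than $\kappa e^{-\varepsilon\theta}$. The $k$ smallest keys therefore belong to $K$ or to listed elements.

To list a bucket, we repeatedly call the solver on the part not yet returned. If $n$ of its elements satisfy (4), this takes at most $1+n/\bar k$ calls. Bucket $\ell\ge2$ is nonempty with probability at most $d/a_{\ell-1}$. The expected number of nonempty buckets is thus at most $L+1+\sum_{j\ge1}d^{1-B^j}\le L+2$.

If an element $i$ of bucket $\ell$ satisfies (4), then
$$\min\{E_i,1/A\}\le1/a_{\ell-1}=a_\ell^{-1/B}\le\kappa^{1/B}e^{-2\eta(\theta-h_i)}.$$
The variable $E_i$ is independent of $\kappa$, and $\Pr[\min\{E_i,1/A\}\le y]\le Ay$ for every $y\ge0$. Also, $\mathbb E\kappa^{1/B}\le(\mathbb E\kappa)^{1/B}\le\ln(ek)$. Summing over $i$, the expected number of listed elements is at most $A\ln(ek)Z(R)$. ∎

A filter could discard an element whose count is far above $h_{(k)}$. We therefore collect such elements first, using a threshold in the manner of [7], and turn to the filter only after reaching $\bot$.

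> **Algorithm 3: Top-$k$ from a filtered domain**
>
> **Input:** Solver; size $k$; parameters $\varepsilon,A,B$.
> **Output:** An ordered list of $k$ elements.
>
> 1. Set $h_\bot=h_{(k)}+\ln(d)/\varepsilon$. Peel the exponential mechanism on $[d]\cup\{\bot\}$ until it has chosen $\bot$ or $k$ elements. Output the $j$ elements chosen, and stop if $j=k$.
> 2. Let $X$ be the remaining elements. Draw $R$ from $\mathtt{TestedFilter}$ on $X$ with size $k-j$.
> 3. Output $k-j$ further elements by peeling the exponential mechanism on $R$.

*Proof of Theorem 2.* Take $A=\max\{2,m^{1/(2B+1)}\}$.

**Privacy.** Even if $R$ is released, the algorithm is an adaptive composition of at most $(j+1)+1+(k-j)=k+2$ steps. Each is $\varepsilon$-range-bounded by Lemmas 4.1 and 6.3. The composition bound of Lemma 4.1 gives the first claim.

**Error.** Let $t=\ln(2(k+1)(d+1)/\beta)/\varepsilon$. With probability at least $1-\beta/2$, every exponential mechanism chooses a score within $t$ of its best option. This bounds the error in step 1. If $\bot$ is chosen, it also shows that all counts in $X$ are at most $h_\bot+t$.

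The set $X$ contains at least $k-j$ of the original top $k$, so $\theta(X)\ge h_{(k)}$ for size $k-j$. By Lemma 6.3, except with a further probability $\beta/2$, every output of step 3 has count at least
$$\theta(R)-t\ge h_{(k)}-\omega-\ln(4/\beta)/\eta-t.$$
The total error is $O(B^3\ln(d/\beta)/\varepsilon)$.

**Calls.** Implement step 1 with keys. One call gives the top $k$ counts. Any other element can precede $\bot$ only if $E_i<E_\bot/d$, which has probability $1/(d+1)$. We look up those elements with singleton calls, so step 1 uses at most $2$ calls in expectation. By Lemmas 6.3 and 6.4, the expected total is at most
$$2+\frac{\lceil\log_2(D+1)\rceil+L+2}{1-3/B}+L+3+\frac{3k\ln(ek)A^{2B+1}}{\bar k}.$$
By the choice of $A$, the last term is at most $3+3\cdot2^{2B+1}k\ln(ek)/\bar k$. We also have
$$D+1\le(2B+1)(1+\log_md)\qquad\text{and}\qquad L\le1+\frac{\log_2D}{\log_2B}.$$
The coefficient of $\log_2(1+\log_md)$ thus tends to $1$ as $B$ grows. Choosing $B$ large enough in terms of $\gamma$ completes the proof. ∎

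## 7 Variants and Extensions

### 7.1 Bounded Number of Rounds

If we allow $\delta>0$ and a small chance of $\bot$, we can skip the test and pass the filter directly to the algorithm of [7].

*Proof of Theorem 3.* Run $\mathtt{Filter}$ with
$$X=[d],\quad k=1,\quad A=\bar k^{1/3},\quad\rho=\beta/5,\quad\omega=5Dw/\beta.$$
If $|R|\ge\bar k$, apply the last mechanism of Lemma 4.1 to $R$ with $j=\bar k-1$. Otherwise run the exponential mechanism on $R$, returning $\bot$ if $R$ is empty. By Lemma 6.1, the filter has privacy parameter at most $2/w\le\varepsilon$. The composition is therefore $(2\varepsilon,\delta)$-DP.

A $(b+1)$-ary search finds $z\in\{0,\dots,D\}$ in $r$ rounds of $b$ calls. Its first probes do not depend on $\tau$, so the call on $S_0=[d]$ can join the first round. The index found is $0$ or has been probed, so $\mathtt{Top}(R)$ is already known. The branch with uniform $z$ needs only one call.

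For accuracy, apply Lemma 6.2 with $c=\ln(A)/w$. Then $\Pr[G]\ge1-2\beta/5$ and $\mathbb E[n_R(w)\mid G]\le2A^2$. Given $G$, Markov's inequality shows that $n_R(w)<\bar k$ except with probability $2/A\le\beta/5$.

In that case the score of $\bot$, if it is an option, is at most $\theta(R)-\ln(5/\beta)/\varepsilon$. It is chosen with probability at most $\beta/5$. An element of count below $\theta(R)-w$ is chosen with probability at most $\bar ke^{-\varepsilon w}\le\beta/5$. Hence, with probability at least $1-\beta$, the error is at most $\omega+w\le6Dw/\beta$. ∎

### 7.2 Simulating the Exponential Mechanism

The exponential mechanism can be made to favor any one level of the staircase without changing the order of the elements. Comparisons then give no help in finding that level.

*Proof of Theorem 4.* Let $s$ be the least even integer such that
$$A:=e^{\varepsilon s}\ge\max\{2\bar k,(16\log_2d)^2\}.$$
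Since $\varepsilon\le1$, we have $\ln A=O(\ln(2\bar k\log_2d))$. Let $D=\lfloor\log_Ad\rfloor$. We may assume $D\ge4$. Draw the levels and $T$ as in Section 5, and define
$$g_i=s(D-\lambda_i),\qquad g_i^T=g_i+\tfrac s2\,\mathbf 1\{\lambda_i=T\}.$$

Under $\mathbf g$, every level has the same expected total weight $W$, where element $i$ has weight $e^{\varepsilon g_i}$. Under $\mathbf g^T$, the weight of level $T$ is multiplied by $\sqrt A$. By (1), it is at least $\sqrt A\,W/2$ except with probability $8/A$. The exponential mechanism thus misses level $T$ with probability at most $8/A+2D/\sqrt A\le1/4$. The layer's output $o$ on $\mathbf g^T$ must then satisfy $\Pr[\lambda_o=T]\ge1/2$.

Fix the coins and run the layer on $\mathbf g$ for at most $q$ calls, alongside the exposure process. Every element returned by the solver is exposed. Among the levels of the elements newly exposed by a call, all but the largest are critical. Let $\Lambda$ contain the levels of all exposed elements, and the level of the output if there is one. Lemma 5.2 gives $\mathbb E|\Lambda|\le8q+1$.

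The histograms $\mathbf g$ and $\mathbf g^T$ order the elements identically. If $T\notin\Lambda$, the two executions therefore agree through $q$ calls, and any output made by then is not in level $T$. So the number $Q$ of calls on $\mathbf g^T$ satisfies
$$\Pr[Q>q]\ge\tfrac12-\tfrac{8q+1}{D}.$$
This is at least $1/4$ for $0\le q\le(D-4)/32$, which gives $\mathbb EQ\ge(D-4)/128$. ∎

## 8 Conclusions and Future Directions

We have determined how many filtered calls a privacy layer needs in order to work without a gap in the histogram. For a fixed list length and fixed privacy parameters the answer is $\Theta(\log\log d)$, compared with a single call without privacy. That many calls, in expectation, already give pure differential privacy and error of the same order as the exponential mechanism.

Several questions remain. Our lower bound covers filters on elements, and we do not know whether filters on users would help. Theorem 2 bounds the expected number of calls, and it is open whether its privacy and error are achievable with $O(\log\log d)$ calls in the worst case. Our bounds also leave room when $k$ is large and $\bar k$ is close to $k$. Finally, a practical implementation would need smaller constants and filters with short descriptions.
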